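# A Short Proof of Exact Dataset Distillation for Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset distillation replaces a training set by a few synthetic points that lead to the same model. Chen, Huang and Weng described all synthetic datasets that reproduce a given ridge regression model, and deduced that one point per class is necessary and sufficient. We prove their characterization with one matrix multiplication and the quadratic formula. The proof has no cases for the shape of the data, expands no matrix inverse, and never compares two singular value decompositions (SVDs). It also avoids the original proof's appeal to uniqueness of the SVD, which fails at repeated singular values. It needs a weaker assumption on the labels and applies unchanged to kernel ridge regression (KRR) in feature space. As a consequence, a trained KRR model with deep linear features and $k$ classes can be distilled into $k$ points, rather than $k+1$.

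## 1 Introduction

A small dataset that yields the same model as a large one is cheaper to store and to train on. Constructing such a dataset is the problem of dataset distillation [12]. Ridge regression is a natural test case, because the trained parameters are an explicit function of the data and one can ask to recover them exactly.

Short arguments for the *existence* of small exact datasets are known [7, 9]. The main theorem of Chen, Huang and Weng [2, Theorem 4.1; Theorem 5.1 in feature space] goes further: for prescribed labels and regularization, it lists *every* data matrix that recovers the model. Theirs is the only proof of this characterization that we know. It first solves a linear system for the regularized pseudoinverse $D$ of the unknown data $X$. It then expands that pseudoinverse in an SVD of $X$, separately for tall and wide matrices, and matches the result with an SVD of $D$. Finally, it substitutes back to check sufficiency.

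We keep the linear system and the scalar quadratic of [2], both of which are visible in the statement, and replace everything between them. The equation $(X^\top X+\lambda I)D=X^\top$ determines $D$, so a candidate for $D$ can be checked by multiplication. This check proves sufficiency. It also proves necessity, because every $X$ supplies a candidate that is already in SVD form. Table 1 compares the arguments.

**Table 1:** The two proofs, for $m$ distilled points in $\mathbb R^d$ with labels $Y\in\mathbb R^{k\times m}$ and target parameters $W$.

| | Chen et al. [2, Appendix C.1] | This paper |
|---|---|---|
| Shape of the data | cases $m\le d$ and $m>d$ | no cases |
| Matrix calculation | two seven-step expansions of an inverse | one product |
| SVDs in the necessity proof | two, matched by uniqueness | one |
| Sufficiency | a further calculation | the same product |
| Assumption on labels | $m\ge k$ and $\operatorname{rank}Y=k$ | $\operatorname{Range}(W)\subseteq\operatorname{Range}(Y)$ |

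The contributions are the following.

- In Sec. 4.1, we give the short proof in full.
- In Sec. 4.2, we show that the theorem must allow a choice of SVD, and we determine exactly when a single fixed SVD is enough.
- In Sec. 5, we obtain the kernel version and show that $k$ points suffice for trained models with deep linear features.

The proof in Sec. 4.1 uses nothing from the later sections or the appendix.

## 2 Related works

**Dataset distillation.** The problem was introduced by Wang et al. [12]. Nguyen et al. [9] optimize synthetic data through the closed-form KRR solution, and Peng et al. [10] use that solution on pre-trained features.

**Theoretical analysis of dataset distillation.** Liu and Zhu [7, Proposition 1] teach a scalar ridge model with one point. They verify their construction by substituting it into the optimality equation, as we do here. Nguyen et al. [9, Example 2] observe that $k$ points suffice for $k$ outputs. Both constructions choose the labels to suit the data, and neither describes all solutions. Izzo and Zou [5] and Maalouf et al. [8] study the size of distilled sets for linear and kernel models. Li et al. [6] study unions of separately distilled sets for quadratic objectives.

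**Ridge regression and the SVD.** It is classical that ridge regularization acts on singular values by $\sigma\mapsto\sigma/(\sigma^2+\lambda)$ [3]. Up to transposition, this is a generalized matrix function in the sense of [4]; see also [1]. Our matrix identity is this fact with its denominator cleared. The parametrization of the solutions of a linear matrix equation is due to Penrose [11]. We verify both facts where they are used. Our contribution is the shorter argument assembled from these ingredients.

## 3 Preliminaries

### 3.1 Dataset Distillation for Ridge Regression

The target parameters $W\in\mathbb R^{k\times d}$ are given. A distilled dataset consists of data $X\in\mathbb R^{d\times m}$ and labels $Y\in\mathbb R^{k\times m}$, with one point per column. Ridge regression with regularization $\lambda\ge0$ returns

$$
W_S=Y\,R_\lambda(X),\qquad
R_\lambda(X)=\begin{cases}(X^\top X+\lambda I_m)^{-1}X^\top,&\lambda>0,\\ X^+,&\lambda=0.\end{cases}
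$$

The aim is $W_S=W$. Our $X,Y,\lambda$ are written $\mathbf X_S,\mathbf Y_S,\lambda_S$ in [2]. For KRR with a feature mapping $\phi:\mathbb R^d\to\mathbb R^p$, applied to each column, the target lies in $\mathbb R^{k\times p}$ and $W_S=Y R_\lambda(\phi(X))$.

### 3.2 Linear Algebra

The pseudoinverse satisfies $(A^+)^+=A$. The matrices $AA^+$ and $A^+A$ are the orthogonal projectors onto $\operatorname{Range}(A)$ and $\operatorname{Range}(A^\top)$.

Put $r=\min(m,d)$. Every $d\times m$ matrix has a *reduced SVD* $U\Sigma V^\top$. Here $U\in\mathbb R^{d\times r}$ and $V\in\mathbb R^{m\times r}$ satisfy $U^\top U=V^\top V=I_r$, and $\Sigma$ is diagonal with nonnegative, nonincreasing entries. Zero entries are allowed. For an $m\times d$ matrix we write the factors as $VSU^\top$.

## 4 Dataset Distillation for Linear Ridge Regression

### 4.1 The Characterization and Its Proof

**Theorem 4.1** (Chen, Huang and Weng [2]). *No $X$ gives $W_S=W$ unless $\operatorname{Range}(W)\subseteq\operatorname{Range}(Y)$. Assume this inclusion, which is automatic when $m\ge k$ and $Y$ has rank $k$, and let*

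$$
\mathcal D=\{\,Y^+W+(I_m-Y^+Y)Z:\ Z\in\mathbb R^{m\times d}\,\}.
$$

1. *For $\lambda>0$, we have $W_S=W$ if and only if there are $D\in\mathcal D$ and a reduced SVD $D=V\operatorname{diag}(s_1,\dots,s_r)U^\top$ such that $X=U\operatorname{diag}(\sigma_1,\dots,\sigma_r)V^\top$, where*

$$
4\lambda s_1^2\le1
\quad\text{and}\quad
\sigma_i=\begin{cases}0,&s_i=0,\\[2pt] \dfrac{1\pm\sqrt{1-4\lambda s_i^2}}{2s_i},&s_i>0,\end{cases}
\tag{1}
$$

*with the signs chosen independently.*

2. *For $\lambda=0$, we have $W_S=W$ if and only if $X=D^+$ for some $D\in\mathcal D$.*

*Proof.* The columns of $W_S=YR_\lambda(X)$ lie in $\operatorname{Range}(Y)$, which gives the first assertion. Under the inclusion, $\mathcal D$ is the solution set of $YD=W$: its members are solutions because $YY^+W=W$ and $YY^+Y=Y$, and any solution $D$ is obtained by taking $Z=D$. Hence

$$
W_S=W\iff R_\lambda(X)\in\mathcal D.
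$$

For $\lambda=0$ this is part 2, since $(X^+)^+=X$.

Let $\lambda>0$. For real $\sigma_i$ and $s_1\ge\dots\ge s_r\ge0$, the quadratic formula shows that (1) is equivalent to

$$
(\sigma_i^2+\lambda)\,s_i=\sigma_i\qquad(1\le i\le r).
\tag{2}
$$

Write $\Sigma=\operatorname{diag}(\sigma_i)$ and $S=\operatorname{diag}(s_i)$. Whenever (2) holds and $X=U\Sigma V^\top$ with $U^\top U=V^\top V=I_r$, we have

$$
(X^\top X+\lambda I_m)\,VSU^\top=V(\Sigma^2+\lambda I_r)S\,U^\top=X^\top,
\quad\text{so}\quad R_\lambda(X)=VSU^\top.
\tag{3}
$$

If $X$ has the stated form, (3) gives $R_\lambda(X)=D\in\mathcal D$.

Conversely, suppose $D:=R_\lambda(X)\in\mathcal D$. Take a reduced SVD $X=U\Sigma V^\top$ and define $s_i\ge0$ by (2). Permute the indices in $U,\Sigma,V,S$ together so that the $s_i$ are nonincreasing. By (3), $VSU^\top$ is a reduced SVD of $D$, and it satisfies (2) by construction. ∎

**Discussion.** This covers every assertion of [2, Theorem 4.1], including the case $m<k$, both signs, and data of any rank. Every admissible choice of $D$, SVD and signs gives a solution, and every solution arises from such a choice. The only decomposition result used is the existence of an SVD, which the statement itself presupposes.

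The count of one point per class follows directly.

**Corollary 4.1.1.** *For given $Y$ and $\lambda\ge0$, some $X$ gives $W_S=W$ if and only if*

$$
\operatorname{Range}(W)\subseteq\operatorname{Range}(Y)
\quad\text{and}\quad
4\lambda\|Y^+W\|_2^2\le1.
\tag{4}
$$

*If the labels are free and $W\ne0$, the least number of distilled points is $\operatorname{rank}W$. In particular, it is $k$ when $W$ has rank $k$.*

*Proof.* Every $D\in\mathcal D$ satisfies $Y^+YD=Y^+W$. Since $Y^+Y$ is an orthogonal projector, $Y^+W$ has the least spectral norm in $\mathcal D$. Theorem 4.1 now gives the criterion (4). The inclusion in (4) forces $m\ge\operatorname{rank}W$. For equality, take a basis of $\operatorname{Range}(W)$ as the columns of $Y$, and scale $Y$ up until the inequality holds. ∎

### 4.2 Repeated Singular Values

The statement in [2] refers to "the" reduced SVD of $D$, and its proof treats this decomposition as unique. If one SVD is fixed in advance, necessity can fail.

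**Example 4.1.** Let $k=m=d=2$, $Y=I$, $W=\frac14I$ and $\lambda=3$. Then $\mathcal D=\{\frac14I\}$. The SVD with $U=V=I$ yields only the four diagonal matrices with diagonal entries in $\{1,3\}$. However,

$$
X=\begin{pmatrix}2&1\\1&2\end{pmatrix}
$$

satisfies $X^\top X+3I=4X^\top$, so it also gives $W_S=W$.

The choice of SVD in Theorem 4.1 is therefore needed. The next result recovers the fixed-SVD reading in every case where that reading is true.

**Proposition 4.1.** *Let $\lambda>0$, and fix a reduced SVD of $D$ with $4\lambda s_1^2\le1$. The sign choices in (1) give all solutions of $R_\lambda(X)=D$ if and only if $D$ has no repeated singular value in the open interval $(0,1/(2\sqrt\lambda))$.*

*Proof sketch.* The matrix $X^\top X+\lambda I$ preserves each eigenspace of $DD^\top$. Under the stated condition it is scalar on those with positive eigenvalue, so the choice of basis does not matter. Otherwise, rotating a repeated pair of singular vectors gives infinitely many solutions. Appendix A.1 has the full proof. ∎

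## 5 Dataset Distillation for Kernel Ridge Regression

KRR depends on the data only through the matrix $\phi(X)\in\mathbb R^{p\times m}$. Applying Theorem 4.1 to this matrix gives the kernel form of the main theorem.

**Theorem 5.1** ([2, Theorem 5.1]). *For KRR, Theorem 4.1 holds with $\phi(X)$ in place of $X$ and $p$ in place of $d$.*

It remains to find data that have the required features.

### 5.1 Surjective Feature Mapping

If $\phi$ is surjective, each column of the feature matrix has a preimage. Corollary 4.1.1 then holds for KRR without change.

### 5.2 Linear Feature Mapping

A deep linear network has features $\phi(x)=Mx$, where $M=W^{(L)}\cdots W^{(1)}\in\mathbb R^{p\times d}$. This mapping is not surjective when $p>d$, but a trained model still needs no extra points.

**Theorem 5.2.** *Let $\phi(x)=Mx$ for any $M\in\mathbb R^{p\times d}$. For given $Y$ and $\lambda\ge0$, some $X$ gives $W_S=W$ if and only if (4) holds and $\operatorname{Range}(W^\top)\subseteq\operatorname{Range}(M)$. The last inclusion holds whenever $W$ was trained by KRR with features $\phi$. Every such $W$ can therefore be recovered from at most $k$ points.*

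*Proof.* The definition of $R_\lambda$ gives $\operatorname{Range}(R_\lambda(F)^\top)=\operatorname{Range}(F)$ for every matrix $F$. Thus the rows of any KRR solution with features $\phi$ lie in $\operatorname{Range}(M)$. This proves the claim about trained models and, with Corollary 4.1.1, necessity.

For sufficiency, apply the construction in Theorem 4.1 to $D=Y^+W$. It gives $F\in\mathbb R^{p\times m}$ with $R_\lambda(F)=Y^+W$. Then

$$
\operatorname{Range}(F)=\operatorname{Range}\big((Y^+W)^\top\big)\subseteq\operatorname{Range}(W^\top)\subseteq\operatorname{Range}(M),
$$

so $X=M^+F$ has features $F$ and gives $W_S=W$. For the final assertion, choose $Y=tI_k$ with $t>0$ large enough for (4). ∎

For $\lambda=0$ and $W,Y$ of rank $k$, [2, Theorem 5.3] states that $k$ points fail unless the columns of $W^+Y$ lie in $\operatorname{Range}(M)$. Theorem 5.2 shows that trained models always fall under this exception. The additional hypothesis used there for $k+1$ points is discussed in Appendix A.2.

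## 6 Conclusion and Future Works

The characterization of exact distilled datasets follows from one identity, (3), which proves both directions for data of every shape and rank. In feature space the description is complete. For nonlinear, non-surjective feature mappings, one must still decide which of the feature matrices in Theorem 5.1 come from actual data. The least number of points in that setting, asked for in [2], is not determined here.

## Appendix A: Proofs of the Supplementary Claims

### A.1 Proof of Proposition 4.1

Let $u_i,v_i$ be the columns of $U,V$ in the fixed SVD. By (3), every sign choice gives a solution of $R_\lambda(X)=D$.

Suppose that no singular value in $(0,1/(2\sqrt\lambda))$ is repeated, and let $R_\lambda(X)=D$. With $K=X^\top X+\lambda I$, we have

$$
X=D^\top K,\qquad DD^\top=K^{-1}X^\top XK^{-1}=K^{-1}-\lambda K^{-2}.
$$

So the symmetric matrix $K$ commutes with $DD^\top$ and preserves each eigenspace $E_s=\ker(DD^\top-s^2I)$. Its eigenvalues $\kappa$ on $E_s$ satisfy $s^2\kappa^2-\kappa+\lambda=0$.

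For a singular value $s>0$, either $E_s$ is a line or this quadratic has a double root. In both cases $K$ is scalar on $E_s$. For each $s_i>0$ we therefore have $Kv_i=\kappa_iv_i$, and hence $Xv_i=\kappa_is_iu_i$. The number $\sigma_i=\kappa_is_i$ satisfies (2). On $E_0=\ker D^\top$, the matrix $X=D^\top K$ vanishes. Thus $X=\sum_{s_i>0}\sigma_iu_iv_i^\top$, which is one of the sign choices.

Now suppose that $s_i=s_j$ lies in the open interval, with $i\ne j$. Give these two indices the two distinct roots $a,b$ in (1), and fix the other signs. Rotate the pairs $(u_i,u_j)$ and $(v_i,v_j)$ through the same angle $\theta$. This leaves $D$ unchanged, so (3) gives a solution $X_\theta$. In terms of the unrotated vectors,

$$
u_i^\top X_\theta v_i=a\cos^2\theta+b\sin^2\theta.
$$

There are thus infinitely many solutions, whereas the fixed SVD gives at most $2^r$. ∎

### A.2 The Hypothesis for $k+1$ Points

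Part 2 of [2, Theorem 5.3] is set in the regime $d<p$. It assumes that

$$
H=\big[\,M(W^{(1)})^+\quad W^+W-I_p\,\big]\in\mathbb R^{p\times2p}
$$

has rank $p$, and that the lower right $p\times p$ block of its matrix of right singular vectors is invertible.

These assumptions cannot both hold. If $H$ has rank $p$, its last $p$ right singular vectors form a matrix $N$ whose columns are a basis of $\ker H$. The first block of $H$ has rank at most $d<p$, so $\ker H$ contains a vector $\binom z0$ with $z\ne0$. Write this vector as $Nc$. Then $c\ne0$ and the lower block of $N$ annihilates $c$, so that block is singular.

For trained models, Theorem 5.2 supplies the intended conclusion without this hypothesis: when $\lambda=0$, any $m\ge k$ and any labels of rank $k$ admit an exact distilled dataset.
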